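# On the unboundedness of oblique projections onto disjoint actuators in two and more space dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit feedback law for nonautonomous parabolic equations is built on the oblique projection onto the span of $M$ actuators, along the orthogonal complement of the first $M$ eigenfunctions of the Laplacian. Rodrigues and Sturm showed that, on an interval, disjoint actuators can be placed so that these projections are bounded uniformly in $M$.

We prove that this is impossible in every bounded domain of dimension $d\ge2$ (assumed Lipschitz under Neumann conditions). The actuators may be any disjointly supported square integrable functions, with no condition on their shape, diameter or total volume. For large $M$, a prescribed bound on the projection requires at least $(1+\varepsilon)M$ such actuators, where $\varepsilon>0$ depends only on $d$ and on the bound. Conversely, in Lipschitz domains any fixed fraction of spare actuators gives a uniform bound.

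The method also extends the recent theorem that balls of dimension $d\ge2$ have no Riesz basis of exponentials. It excludes Riesz bases of Fourier transforms of measures whose total variations are bounded and have a translation bounded sum.

*2020 Mathematics Subject Classification.* 93D15, 47A75, 42B10, 42C15.

*Keywords.* Exponential stabilisation, oblique projections, actuator placement, Fourier restriction, Riesz bases.

## 1. Introduction

Consider the controlled parabolic equation

$$\tfrac{\partial}{\partial t}y-\nu\Delta y+a_0(x,t)y=\sum_{j=1}^M u_j(t)\Phi_j\quad\text{in }\Omega\times(0,\infty),\qquad y(0)=y_0,\tag{1.1}$$

in a bounded open set $\Omega\subset\mathbb R^d$, under homogeneous Dirichlet or Neumann boundary conditions. The actuators $\Phi_j\in L^2(\Omega)$ are usually indicator functions of disjoint sets. Let $U_M$ be their span, and let $E_M$ be the span of the first $M$ eigenfunctions of $-\Delta$. For bounded $a_0$ and $\lambda>0$, Kunisch and Rodrigues [9] proved that the feedback

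$$y\mapsto P_{U_M}^{E_M^\perp}(-\nu\Delta y+a_0y-\lambda y)\tag{1.2}$$

stabilises (1.1) for large $M$, as soon as

$$L^2(\Omega)=U_M\oplus E_M^\perp\qquad\text{and}\qquad \big\|P_{U_M}^{E_M^\perp}\big\|\le C_P,\tag{1.3}$$

with $C_P$ independent of $M$. Here $P_{U_M}^{E_M^\perp}$ is the projection onto $U_M$ along $E_M^\perp$.

For $d=1$, Rodrigues and Sturm [13] established (1.3) with $M$ disjoint intervals of any prescribed total length. Their result carries over to rectangles if $E_M$ is replaced by a tensor product of one-dimensional spectral subspaces. This device is not available in other domains, and the choice of actuators there is raised as an open question in [12, Sect. 2.2]. We show that, for the first $M$ eigenfunctions, the theorem of [13] has no analogue in any higher dimension.

**Main Result.** *Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded open set, which is a Lipschitz domain in the Neumann case. Let $U_M$ be spanned by $M$ functions in $L^2(\Omega)$ with pairwise disjoint supports, and suppose that $L^2(\Omega)=U_M\oplus E_M^\perp$. Then*
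$$\big\|P_{U_M}^{E_M^\perp}\big\|\to\infty\quad\text{as }M\to\infty,$$
*uniformly over all choices of such actuators.*

The closest earlier results concern point evaluations. Wan [16] and Ortega-Cerdà [10] proved that a ball of dimension $d\ge2$ has no Riesz basis of exponentials. Huang deduced that stable point sampling of polynomials on balls needs a positive fraction of spare points [7], and obtained an explicit lower bound for the redundancy of exponential frames on balls [8]. An actuator of diameter $O(M^{-1/d})$ resembles a point, so these works point to an obstruction for localised actuators.

A general actuator, however, may consist of many pieces scattered over $\Omega$. It then couples distant regions, and the pattern of the coupling is at the designer's disposal. The argument of [10] moves the ball of frequencies, and it uses that the projection onto localised bumps almost commutes with slow modulations $e^{2\pi i\xi\cdot x}$. This fails for scattered actuators.

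Our substitute is Theorem 4.1, on integral operators with bounded row and column integrals and no locality at all. Send a plane wave of frequency $\xi$ through such an operator, and call *elastic* the part of the output whose frequencies have modulus $|\xi|$. In a large volume limit, and for almost every direction, we show that the elastic part is locally a sum of rotated or reflected copies of the incoming wave. It therefore persists when $|\xi|$ is perturbed, and no energy is left to be carried from just above the $M$-th eigenvalue to just below it. Condition (1.3) requires such a transfer. The final contradiction, in which two strictly nested subspaces are both in stable position relative to the actuators, is the one used in [10, Lem. 2.3].

Precise statements are collected in Sect. 2. In Sect. 3 we study families of measures that describe the scattering of plane waves, and in Sect. 4 we prove Theorem 4.1. The impossibility results are derived in Sect. 5, and the construction with spare actuators is given in Sect. 6. Sect. 7 comments on the scope of the results. Two auxiliary lemmas are proved in the appendix.

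*Notation.* We write $|\cdot|_p$ for $L^p$ norms, $\|\cdot\|$ for operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $|X|$ for Lebesgue measure. Disjoint supports means that $\Phi_i\Phi_j=0$ a.e. for $i\ne j$. Real spaces are complexified in the proofs.

The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}\,dx$, its inverse is $\check f$, and $g(D)$ is the Fourier multiplier with symbol $g$. If $F(\xi)=\int e^{2\pi i\xi\cdot s}\,d\mathfrak m(s)$ for a finite complex measure $\mathfrak m$, then $|F|_B$ is the total variation of $\mathfrak m$. This norm is submultiplicative, and it is unchanged by multiplication with a character. For a measure $\mu$ we write $\mu(g)=\int g\,d\mu$.

The unit sphere of $\mathbb R^d$ is $\mathbb S$, its normalised surface measure is $\sigma$, and $J(s)=\int_{\mathbb S}e^{2\pi i\theta\cdot s}\,d\sigma(\theta)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

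## 2. Main results

From now on $d\ge2$. We consider either the Dirichlet Laplacian in a nonempty bounded open set $\Omega\subset\mathbb R^d$, or the Neumann Laplacian in a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. The eigenvalues are $\alpha_1\le\alpha_2\le\dots$, and $E_M$ is spanned by orthonormal eigenfunctions $e_1,\dots,e_M$. If $\alpha_M$ is multiple, any choice is allowed.

**Main Theorem 2.1.** *For every $K\ge1$ there is $\varepsilon=\varepsilon(d,K)>0$ with the following property. For every $\Omega$ as above there is $M_0$ such that, if $M\ge M_0$ and $\Phi_1,\dots,\Phi_m\in L^2(\Omega)$ satisfy*

$$\Big|\sum_{j=1}^m |u_j\Phi_j|\Big|_2^2\le K\sum_{j=1}^m|u_j|^2\quad\text{for all scalars }u_j,\tag{2.1}$$

$$\sum_{j=1}^m|(e,\Phi_j)|^2\ge|e|_2^2\quad\text{for all }e\in E_M,\tag{2.2}$$

*then $m\ge(1+\varepsilon)M$.*

When there are $m>M$ actuators, the feedback (1.2) can be used with any $M$-dimensional subspace $V$ of their span in the place of $U_M$. The next statement covers this possibility.

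**Corollary 2.2.** *Let $\kappa,C_P\ge1$ and let $M$ be large, depending only on $\Omega$, $\kappa$ and $C_P$. Suppose that*

$$\Big|\sum_{j=1}^m|u_j\Phi_j|\Big|_2\le\kappa\Big|\sum_{j=1}^mu_j\Phi_j\Big|_2\quad\text{for all scalars }u_j.\tag{2.3}$$

*If a subspace $V\subset\operatorname{span}\{\Phi_1,\dots,\Phi_m\}$ satisfies $L^2(\Omega)=V\oplus E_M^\perp$ and $\|P_V^{E_M^\perp}\|\le C_P$, then*
$$m\ge\big(1+\varepsilon(d,\kappa^4C_P^2)\big)M.$$

*Proof.* We may assume that $|\Phi_j|_2=1$. The left side of (2.3) is at least the Euclidean norm $|u|$. Averaging the square of (2.3) over all changes of sign of the $u_j$ shows that it is at most $\kappa|u|$.

For $e\in E_M$ write $P_V^{E_M^\perp}e=\sum u_j\Phi_j$. Then $|u|\le\kappa C_P|e|_2$, and hence
$$|e|_2^2=\big(P_V^{E_M^\perp}e,e\big)\le\kappa C_P|e|_2\Big(\sum_j|(e,\Phi_j)|^2\Big)^{1/2}.$$
Thus the functions $\kappa C_P\Phi_j$ satisfy (2.1) and (2.2) with $K=\kappa^4C_P^2$. ∎

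Disjointly supported actuators satisfy (2.3) with $\kappa=1$, so the Main Result follows. Condition (2.3) also allows overlaps. For instance, the hat functions of any simplicial mesh satisfy it with $\kappa=\sqrt{d+2}$, because each element mass matrix is a multiple of $I+\mathbf 1\mathbf 1^\top$.

The form $(1+\varepsilon)M$ of the lower bound cannot be improved.

**Main Theorem 2.3.** *Let $\Omega$ be a bounded Lipschitz domain and let $r\in(0,1)$. There is $C=C(\Omega,r)$ such that the following holds for every $\varepsilon\in(0,1]$ and all large $M$. There are $m\le(1+\varepsilon)M$ disjoint congruent cubes $\omega_j\subset\Omega$, of total volume at most $r|\Omega|$, and a subspace $V\subset\operatorname{span}\{1_{\omega_1},\dots,1_{\omega_m}\}$, such that*
$$L^2(\Omega)=V\oplus E_M^\perp\qquad\text{and}\qquad\big\|P_V^{E_M^\perp}\big\|\le C/\varepsilon.$$

In the whole space we obtain the following.

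**Main Theorem 2.4.** *Let $d\ge2$, and let $(\mathfrak m_j)_{j\ge1}$ be complex Borel measures on $\mathbb R^d$ with*
$$\sup_j|\mathfrak m_j|(\mathbb R^d)<\infty\qquad\text{and}\qquad\sup_{x\in\mathbb R^d}\sum_j|\mathfrak m_j|(x+[0,1]^d)<\infty.$$
*Then there is no ball $\mathbb B$ such that the Fourier transforms $\hat{\mathfrak m}_j$ form a Riesz basis of $L^2(\mathbb B)$.*

The frequencies of an exponential Riesz basis are separated, so the case $\mathfrak m_j=\delta_{\lambda_j}$ is the theorem of [10, 16] for balls. Main Theorem 2.4 also applies when a separated set of frequencies is split into groups of bounded size, and each basis element is a combination, with bounded coefficients, of the exponentials in one group. The members of a group may be arbitrarily far apart.

## 3. Basic properties of scattering families

We recall that
$$|J(s)|+|\nabla J(s)|\le C(1+|s|)^{-(d-1)/2}.\tag{3.1}$$
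For $t,t'>0$ we have
$$\Big|\int_{\mathbb S}\big(F(t\theta)-F(t'\theta)\big)\,d\sigma\Big|\le|F|_B\,\sup_s|J(ts)-J(t's)|.\tag{3.2}$$
Since $d\ge2$, the function $J$ vanishes at infinity, so the supremum tends to zero as $t'\to t$.

**Definition 3.1.** A *scattering family* is a family $\mu=(\mu_\xi)_{\xi\in\mathbb R^d}$ of positive measures on $\mathbb R^d$, each of mass at most one, such that for all $g\in C_c^\infty(\mathbb R^d)$

$$|\xi\mapsto\mu_\xi(g)|_B\le|g|_B,\tag{3.3}$$

$$\int\mu_\xi(g)\,d\xi\le\int g\quad\text{if }g\ge0.\tag{3.4}$$

We denote the set of scattering families by $\mathfrak M$, and we put $\bar\mu_t=\int_{\mathbb S}\mu_{t\theta}\,d\sigma(\theta)$ for $t>0$.

We give $\mathfrak M$ the topology of locally uniform convergence of each function $\xi\mapsto\mu_\xi(g)$. Both conditions pass to such limits, by weak-$*$ compactness and by Fatou's lemma. Using a countable, uniformly dense set of functions $g$, we identify $\mathfrak M$ with a closed subset of $C(\mathbb R^d)^{\mathbb N}$. In particular $\mathfrak M$ is a Polish space.

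Fix a smooth even function $k$ on $\mathbb R$, nonincreasing on $[0,\infty)$, with $k=1$ on $[0,\frac12]$ and $k=0$ on $[1,\infty)$. For $0<\rho\le\frac12$ set
$$k_\rho(\eta)=k\big((|\eta|-1)/\rho\big).$$

**Lemma 3.2.** *Let $\mu\in\mathfrak M$.*

*(a) For every affine map $\Lambda$ of $\mathbb R^d$, the function $t\mapsto\int_{\mathbb S}\mu_{t\theta}(\{\Lambda(t\theta)\})\,d\sigma$ is continuous on $(0,\infty)$.*

*(b) For $t>0$ and $0<\rho\le\frac12$ we have $|\bar\mu_t(k_\rho)-\bar\mu_1(k_\rho)|\le C(|t-1|/\rho)^{1/4}$, with $C$ independent of $\mu$, $t$ and $\rho$.*

*Proof.* (a) Let $t$ range over a bounded interval, and let $g\in C_c^\infty$ equal one at all the points $\Lambda(t\theta)$ concerned. For $\delta>0$,
$$\int g(\eta)e^{-\pi|\eta-\Lambda\xi|^2/\delta^2}\,d\mu_\xi(\eta)=\int e^{-\pi|u|^2}\Big[e^{-2\pi iu\cdot\Lambda\xi/\delta}\,\mu_\xi\big(g\,e^{2\pi iu\cdot(\cdot)/\delta}\big)\Big]\,du.$$
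As a function of $\xi$, the bracket has $B$-norm at most $|g|_B$. By (3.2), the spherical means of the left side are equicontinuous in $t$, uniformly in $\delta$. They converge pointwise, as $\delta\to0$, to the function in (a).

(b) We may assume that $0<|t-1|<\rho$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$|k_\rho|_B\le C\rho^{-d/2}\sum_{|\iota|\le d}\rho^{|\iota|}|\partial^\iota k_\rho|_2\le C\rho^{-(d-1)/2}.$$
Moreover $\int\mu_\xi(k_\rho)^2\,d\xi\le\int\mu_\xi(k_\rho^2)\,d\xi\le C\rho$, by (3.4). Hence $\mu_\xi(k_\rho)=\int v(s)e^{2\pi i\xi\cdot s}\,ds$, where $|v|_1\le C\rho^{-(d-1)/2}$ and $|v|_2\le C\rho^{1/2}$. We must estimate
$$\int v(s)\big(J(ts)-J(s)\big)\,ds.$$

Put $X=(\rho/|t-1|)^{1/2}\ge1$. On $|s|\le X/\rho$ we use the $L^2$ bound for $v$ and the inequality $|J(ts)-J(s)|\le C|t-1||s|^{1-(d-1)/2}$. This part is at most $CX^{3/2}|t-1|/\rho=CX^{-1/2}$. On $|s|>X/\rho$ we use the $L^1$ bound and (3.1). That part is at most $CX^{-(d-1)/2}\le CX^{-1/2}$. ∎

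The next result is in the spirit of the Beurling–Helson theorem [3], by which changes of variable preserving the Fourier algebra are affine.

**Proposition 3.3.** *For every $\mu\in\mathfrak M$ there is a countable set $\mathcal O$ of orthogonal matrices such that, for $\sigma$-a.e. $\theta$, all atoms of $\mu_\theta$ on $\mathbb S$ belong to $\mathcal O\theta$. If, in addition, $\mu_\theta|_{\mathbb S}$ is purely atomic for $\sigma$-a.e. $\theta$, then*
$$\liminf_{t\to1}\bar\mu_t(t\mathbb S)\ge\bar\mu_1(\mathbb S).$$

*Proof.* Let $\mathcal O$ consist of the orthogonal matrices $O$ with $\int\mu_\theta(\{O\theta\})\,d\sigma>0$. Two distinct matrices agree only on a $\sigma$-null set. So any finitely many of these integrals add up to at most one, and $\mathcal O$ is countable. For the same reason, every finite $\mathcal O'\subset\mathcal O$ satisfies
$$\bar\mu_t(t\mathbb S)\ge\sum_{O\in\mathcal O'}\int\mu_{t\theta}(\{tO\theta\})\,d\sigma.$$
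Thus the second assertion follows from the first and from Lemma 3.2(a).

Suppose that the first assertion fails. The set of pairs $(\theta,\eta)\in\mathbb S^2$ with $\mu_\theta(\{\eta\})>0$ is Borel and has countable sections. By the Lusin–Novikov selection theorem, there are a Borel set $\Theta\subset\mathbb S$ with $\sigma(\Theta)>0$ and a Borel map $\Psi:\Theta\to\mathbb S$ such that
$$\mu_\theta(\{\Psi(\theta)\})\ge c>0\quad\text{and}\quad\Psi(\theta)\notin\mathcal O\theta,\qquad\theta\in\Theta.$$
We shall show that $\Psi$ is affine on a set of positive measure, and then reach a contradiction.

*Step 1. Correlation with characters.* Put
$$I(s,u)=\int_\Theta e^{2\pi i(u\cdot\Psi(\theta)-s\cdot\theta)}\,d\sigma(\theta).$$
Consider the bounded function of $(\theta,\eta)$ that equals $1/\mu_\theta(\{\Psi(\theta)\})$ on the graph of $\Psi$ and vanishes elsewhere. Approximate it in $L^1(d\mu_\theta(\eta)\,d\sigma(\theta))$, within $\sigma(\Theta)/2$, by a finite sum $\sum_i f_i(\theta)g_i(\eta)$ with $f_i,g_i\in C_c^\infty(\mathbb R^d)$. For $u\in\mathbb R^d$ define
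$$H_u(\xi)=\sum_if_i(\xi)\,\mu_\xi\big(g_i\,e^{2\pi iu\cdot(\cdot)}\big).$$
By (3.3), $|H_u|_B\le C_1$ with $C_1$ independent of $u$. The distance in $L^1(\sigma)$ from $H_u$ to $1_\Theta e^{2\pi iu\cdot\Psi}$ is at most $\sigma(\Theta)/2$. Therefore
$$\tfrac12\sigma(\Theta)\le\Big|\int_\Theta e^{2\pi iu\cdot\Psi}\,\overline{H_u}\,d\sigma\Big|\le C_1\sup_s|I(s,u)|.$$
Since $I$ is $2\pi$-Lipschitz in $s$, there is $c_1>0$ such that
$$\int|I(s,u)|^8\,ds\ge c_1\quad\text{for all }u.\tag{3.5}$$

*Step 2. An additive relation.* Equip $\Theta^4$ with $\sigma^{\otimes4}$. By (3.1) we have $J^4\in L^2$, so the image of this measure under $\theta_1+\dots+\theta_4$ has a density $p\in L^2$. Let $\pi_\zeta$ be the conditional law of $\sum_i\Psi(\theta_i)$ given $\sum_i\theta_i=\zeta$. Then
$$I(s,u)^4=\int e^{-2\pi is\cdot\zeta}\,p(\zeta)\,\check\pi_\zeta(u)\,d\zeta.$$
By Plancherel's theorem, (3.5) reads $\int p(\zeta)^2|\check\pi_\zeta(u)|^2\,d\zeta\ge c_1$. Averaging in $u$ over large balls, and using Wiener's lemma, we find
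$$\int p(\zeta)^2\sum_y\pi_\zeta(\{y\})^2\,d\zeta\ge c_1.$$
Select measurably an atom $F_0(\zeta)$ of $\pi_\zeta$ whenever there is one, and put $F_0(\zeta)=0$ otherwise. Then $\sum_i\Psi(\theta_i)=F_0(\sum_i\theta_i)$ on a set $\mathcal E\subset\Theta^2\times\Theta^2$ of positive measure.

*Step 3. The map $\Psi$ is affine on a set of positive measure.* For $w=(\theta_1,\theta_2)$ write $x(w)=\theta_1+\theta_2$ and $y(w)=\Psi(\theta_1)+\Psi(\theta_2)$. On $\mathcal E$ we have
$$y(w)+y(w')=F_0\big(x(w)+x(w')\big).$$
Almost every point of $\mathcal E$ lies on a horizontal and on a vertical section of positive measure. By Fubini's theorem there are $w_0,w_0'$ such that
$$\mathcal E'=\{(w,w')\in\mathcal E\mid(w,w_0')\in\mathcal E,\ (w_0,w')\in\mathcal E\}$$
has positive measure. On $\mathcal E'$ we have $y(w)=F_1(x(w))$ and $y(w')=F_2(x(w'))$, where
$$F_1(\xi)=F_0(\xi+x(w_0'))-y(w_0'),\qquad F_2(\xi)=F_0(x(w_0)+\xi)-y(w_0).$$

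The measure $\sigma*\sigma$ is absolutely continuous. Hence the image of $\sigma^{\otimes4}|_{\mathcal E'}$ under $(x(w),x(w'))$ has a density. Let $Y\subset\mathbb R^{2d}$ be the set of $(\xi,\xi')$ at which this density is positive and $F_1(\xi)+F_2(\xi')=F_0(\xi+\xi')$. Then $|Y|>0$.

By Lemma A.1, $F_1(\xi)$ agrees with an affine function of $\xi$ on a subset of $Y$ of positive measure. The preimage of this subset in $\mathcal E'$ has positive measure. So $\Psi(\theta_1)+\Psi(\theta_2)$ is an affine function of $\theta_1+\theta_2$ on a set of pairs of positive measure. Fixing a suitable $\theta_2$, we obtain a matrix $O$ and a vector $b$ such that $\Psi(\theta)=O\theta+b$ on a subset of $\Theta$ of positive measure.

*Step 4. Conclusion.* The function $|O\theta+b|^2-1$ is analytic on the connected manifold $\mathbb S$ and vanishes on a set of positive measure, hence everywhere. Its odd and even parts give $O^\top b=0$ and $O^\top O=(1-|b|^2)I$.

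If $|b|<1$, then $O$ is invertible, so $b=0$ and $O$ is orthogonal. Then $O\in\mathcal O$, contrary to the choice of $\Psi$. If $|b|=1$, then $O=0$ and $\bar\mu_1(\{b\})>0$. Lemma 3.2(a) then gives $\int\mu_\xi(\{b\})\,d\xi>0$, contrary to (3.4). ∎

## 4. Elastic scattering by integral kernels

We write $z=(x,y)\in\mathbb R^d\times\mathbb R^d$. A kernel $a$ acts by $f\mapsto\int a(x,\cdot)f(x)\,dx$. We call it *admissible* if
$$\operatorname*{ess\,sup}_x\int|a(x,y)|\,dy\le1\qquad\text{and}\qquad\operatorname*{ess\,sup}_y\int|a(x,y)|\,dx\le1.$$
For an admissible $a\in L^1(\mathbb R^{2d})$ put
$$h^a_\xi(y)=\int a(x,y)e^{2\pi i\xi\cdot x}\,dx,\qquad dq^a_\xi(\eta)=|\widehat{h^a_\xi}(\eta)|^2\,d\eta.$$
Then $|h^a_\xi|\le1$ and $|h^a_\xi|_1\le|a|_1$, so $q^a_\xi$ has mass at most $|a|_1$. Exchanging the roles of $x$ and $y$ gives $\int|\widehat{h^a_\xi}(\eta)|^2\,d\xi\le|a|_1$ for each $\eta$. Finally, for $g\in C_c^\infty$,
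$$q^a_\xi(g)=\iint\check g(y'-y)\,e^{2\pi i\xi\cdot(x-x')}\,a(z)\,\overline{a(z')}\,dz\,dz',\tag{4.1}$$
and this function of $\xi$ has $B$-norm at most $|g|_B|a|_1$. Consequently $q^a/N\in\mathfrak M$ for every positive $N\ge|a|_1$.

**Theorem 4.1.** *Let $d\ge2$, let $a_n\in L^1(\mathbb R^{2d})$ be admissible, let $N_n\ge|a_n|_1$ be positive, and put $\mu^n=q^{a_n}/N_n$. Suppose that $\bar\mu^n_t$ converges vaguely to a measure $\gamma_t$ for every $t>0$. Then*
$$\liminf_{t\to1}\gamma_t(t\mathbb S)\ge\gamma_1(\mathbb S).\tag{4.2}$$

By (3.2) and (3.3), the functions $t\mapsto\bar\mu^n_t(g)$ are equicontinuous for each $g\in C_c(\mathbb R^d)$. So the convergence assumption always holds along a subsequence, and $\gamma_t$ is vaguely continuous in $t$.

### 4.1. Concentration in few directions

We shall use the bilinear restriction theorem. Let $\tau_0$ be a small cube centred at the origin of $\mathbb R^{d-1}$, of a size depending only on $d$, and put
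$$\mathcal Tf(x)=\int_{\tau_0}f(\eta')\,e^{2\pi i(x'\cdot\eta'+x_d\sqrt{1-|\eta'|^2})}\,d\eta'.$$
Fix $p$ with $\frac{d+2}d<p<\frac{d+1}{d-1}$, and let $\vartheta=\frac{d+1}p-(d-1)>0$. Two dyadic subcubes of $\tau_0$ of the same side $\ell$ are *adjacent* if their closures meet. We write $\tau\sim\tau'$ if they are not adjacent but their parents are. For $f,f'$ supported in $\tau\sim\tau'$,
$$|\mathcal Tf\,\mathcal Tf'|_p\le C\ell^{-\vartheta}|f|_2|f'|_2.\tag{4.3}$$
This is Tao's estimate [14, Thm. 1.1 and Sect. 9] for elliptic surfaces, after the parabolic rescaling of [15]. The Whitney decomposition below also comes from [15]. It is used in a similar way in refinements of the Stein–Tomas inequality, such as the one in [6].

**Lemma 4.2.** *Given $A\ge1$ and $\chi>0$, there is an integer $m_0$ with the following property. Let $r>0$, and let $\rho>0$ be small enough in terms of $A$, $\chi$ and $r$. If $|h|\le1$ and $|h|_1\le(A/\rho)^{(d+1)/2}$, then there are $\eta_1,\dots,\eta_{m_0}\in\mathbb S$ such that*
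$$\int_{\mathcal D}|\hat h|^2\le\chi|h|_1,\qquad\mathcal D=\big\{\eta\ \big|\ \big||\eta|-1\big|\le\rho,\ \ |\eta-\eta_j|\ge r\text{ for all }j\big\}.$$

Note that $m_0$ does not depend on $r$.

*Proof.* For a cube $\tau\subset\tau_0$ let
$$\Sigma(\tau)=\big\{(\eta',\eta_d)\ \big|\ \eta'\in\tau,\ \big|\eta_d-\sqrt{1-|\eta'|^2}\big|\le2\rho\big\}.$$
The shell $||\eta|-1|\le\rho$ is covered by a bounded number of rotated copies of $\Sigma(\tau_0)$. It therefore suffices to bound the integral over $\mathcal D\cap\Sigma(\tau_0)$.

For $v\in L^2$ define $v_\tau$ by $\hat v_\tau=1_{\Sigma(\tau)}\hat v$. Slicing $\Sigma(\tau)$ into vertical translates of the sphere, and using (4.3) with the Minkowski and Cauchy–Schwarz inequalities, we get
$$|v_\tau v_{\tau'}|_p\le C\rho\,\ell^{-\vartheta}|v_\tau|_2|v_{\tau'}|_2\qquad\text{for }\tau\sim\tau'\text{ of side }\ell.\tag{4.4}$$

Let $K_0\ge1$ and $\chi_0>0$ be constants, to be chosen in terms of $A$ and $\chi$. Take a dyadic side length $\ell_0\in[K_0\rho^{1/2},2K_0\rho^{1/2})$. For $\tau$ of side $\ell_0$, let $\eta_\tau\in\mathbb S$ be the point above its centre. Then $\Sigma(\tau)$ lies in a box of dimensions $C\ell_0\times\dots\times C\ell_0\times C\ell_0^2$, with short side parallel to $\eta_\tau$. Tile $\mathbb R^d$ by boxes $Y$ of dimensions $\ell_0^{-1}\times\dots\times\ell_0^{-1}\times\ell_0^{-2}$, with long side parallel to $\eta_\tau$.

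Call $\tau$ *heavy* if $\int_Y|h|>\chi_0|Y|$ for one of these boxes. The Plancherel–Pólya inequality gives $\sum_Y|Y|\sup_Y|v_\tau|^2\le C|v_\tau|_2^2$. Hence
$$\int|v_\tau|^2|h|\le C\chi_0|v_\tau|_2^2\qquad\text{if }\tau\text{ is not heavy}.\tag{4.5}$$

Choose a maximal $r/2$-separated set of directions $\eta_\tau$ of heavy cubes. Boxes belonging to two such directions meet in measure at most $C\ell_0|Y|/r$. If the set has at least $m_0$ elements, then
$$\big(m_0\chi_0-Cm_0^2\ell_0/r\big)|Y|\le|h|_1\le(4AK_0^2)^{(d+1)/2}|Y|.$$
Fix $m_0>2(4AK_0^2)^{(d+1)/2}/\chi_0$. For small $\rho$ the last inequality is impossible, so the set has fewer than $m_0$ elements. We take them as the points $\eta_j$, and complete the list arbitrarily. For small $\rho$, the set $\mathcal D$ does not meet $\Sigma(\tau)$ for any heavy $\tau$.

Now let $\hat v=1_{\mathcal D\cap\Sigma(\tau_0)}\hat h$. Two cubes of side $\ell_0$ are either adjacent or have a unique pair of ancestors related by $\sim$. Each cube is adjacent or related to a bounded number of others. Expanding $|v|^2$ accordingly, and using (4.4), (4.5) and Hölder's inequality, we obtain
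$$\int|v|^2|h|\le C\Big(\chi_0+|h|_1^{1-1/p}\sum_{\ell\ge\ell_0}\rho\,\ell^{-\vartheta}\Big)|v|_2^2\le C\big(\chi_0+A^{(d+1)/2}K_0^{-\vartheta}\big)|v|_2^2.$$
The sum runs over dyadic side lengths, and the powers of $\rho$ cancel by the definition of $\vartheta$. Choose $\chi_0$ and $K_0$ so that the right side is at most $\chi|v|_2^2$. Then
$$|v|_2^4=\Big|\int v\bar h\Big|^2\le|h|_1\int|v|^2|h|\le\chi|h|_1|v|_2^2.\qquad∎$$

### 4.2. Proof of Theorem 4.1

We cut $a_n$ into windows, and represent $\gamma_t$ as an average over limits of their scattering families. We then use long tubes to show that almost all of these limits satisfy the atomicity hypothesis of Proposition 3.3. We pass to subsequences without changing notation.

*Step 1. Windows and tubes.* Let $w(y)=(1+|y|)^{-d-1}$, and define a measure on pairs $(z,z')$ by
$$d\beta_n=N_n^{-1}\,w(y-y')\,|a_n(z)|\,|a_n(z')|\,dz\,dz'.$$
By admissibility, $\beta_n$ has mass at most $C$, and $\beta_n(|y-y'|>\ell)\le C/\ell$. We may assume that the images of $\beta_n$ under $x-x'$ converge vaguely to a finite measure. By a diagonal argument, we can then choose $R_n\to\infty$ so slowly that

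$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\beta_n\big(\ell<|x-x'|\le dR_n\big)=0,\tag{4.6}$$

$$\bar\mu_1^n(k_{1/R_n})\to\gamma_1(\mathbb S).\tag{4.7}$$

Put $L_n=R_n^{1/4}$. We use two independent random tilings, and write $\mathbb E$ for the expectation.

- The *windows* $W$ are the cubes of side $L_n$ of a grid in $\mathbb R^{2d}$, shifted uniformly at random.
- The *tubes* $T$ are the cells of a grid in $\mathbb R^d$ with sides $R_n\times R_n^{1/2}\times\dots\times R_n^{1/2}$, shifted uniformly and then rotated uniformly. The direction of the long side is a uniform point $\theta\in\mathbb S$. Each tube has diameter at most $dR_n$.

Let $a_W=1_Wa_n$ and $a_T=1_{T\times\mathbb R^d}\,a_n$, and write $q^W$ and $q^T$ for the associated families.

Call a window *interior* if it lies in a single set $T\times\mathbb R^d$. A given point lies in a window that is not interior with probability at most $CL_nR_n^{-1/2}$. Let $\mathcal Z_n$ be the set of pairs $(z,z')$ with $|x-x'|\le dR_n$ that do not lie in one interior window. A pair with $|x-x'|,|y-y'|\le\ell$ belongs to $\mathcal Z_n$ with probability at most $C(\ell/L_n+L_nR_n^{-1/2})$. Together with (4.6), this gives
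$$\mathbb E\,\beta_n(\mathcal Z_n)\to0\qquad\text{and}\qquad N_n^{-1}\,\mathbb E\sum_{W\text{ not interior}}|a_W|_1\to0.\tag{4.8}$$

*Step 2. A random limit family.* Define a probability measure $\mathbf P_n$ on $\mathfrak M$ as follows. Sample the windows, and select the family $q^W/|a_W|_1$ with probability $|a_W|_1/N_n$. With the remaining probability select the zero family.

For $g\in C_c^\infty$ we have $|\check g|\le C_gw$. So (4.1) gives
$$\int\sup_{|\xi-\xi'|\le\delta}|\mu_\xi(g)-\mu_{\xi'}(g)|\,d\mathbf P_n(\mu)\le C_g\int_{|x-x'|\le dR_n}\min\{2,2\pi\delta|x-x'|\}\,d\beta_n.$$
By (4.6), the upper limit in $n$ of the right side tends to zero with $\delta$. By the theorems of Arzelà–Ascoli and Prokhorov, we may assume that $\mathbf P_n$ converges weakly to a probability measure $\mathbf P$ on $\mathfrak M$.

Averaging (4.1) over $\xi\in t\mathbb S$ replaces the exponential by $J(t(x-x'))$. Hence
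$$\Big|\bar\mu^n_t(g)-\int\bar\mu_t(g)\,d\mathbf P_n\Big|\le C_g\Big(\mathbb E\,\beta_n(\mathcal Z_n)+C\sup_{|s|>dR_n}|J(ts)|\Big)\to0.$$
We conclude that, as measures,
$$\gamma_t=\int\bar\mu_t\,d\mathbf P(\mu)\qquad\text{for every }t>0.\tag{4.9}$$

*Step 3. The energy of the tubes.* Fix $A\ge1$ and $0<\delta\le\frac12$. Put $\rho=A/R_n$, with $n$ so large that $\rho\le\delta$. We claim that
$$\limsup_{n\to\infty}N_n^{-1}\,\mathbb E\sum_Tq^T_\theta(k_\delta-k_\rho)\le\gamma_1(k_\delta)-\gamma_1(\mathbb S)+CA^{-1/4}.\tag{4.10}$$

Given the rotation, the probability that $x$ and $x'$ lie in the same tube is $\prod_i(1-|s_i|/l_i)_+$. Here the $s_i$ are the coordinates of $x-x'$ in the frame of the tubes, and the $l_i$ are the side lengths. This product equals $\mathbb E\exp(2\pi i\sum_i\zeta_is_i/l_i)$, where the $\zeta_i$ are independent with density $(\sin\pi\zeta/\pi\zeta)^2$. By (4.1), and after averaging over the rotation,
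$$N_n^{-1}\,\mathbb E\sum_Tq^T_\theta(g)=\mathbb E\,\bar\mu^n_{\mathbf t}(g),\qquad\mathbf t=\big|\big(1+\zeta_1R_n^{-1},\ \zeta_2R_n^{-1/2},\dots,\zeta_dR_n^{-1/2}\big)\big|.$$
We have $|\mathbf t-1|\le|\mathbf t^2-1|\le(2|\zeta_1|+|\zeta|^2)/R_n$, and $\mathbb E|\zeta|^{1/2}<\infty$. Thus $\mathbb E|\mathbf t-1|^{1/4}\le CR_n^{-1/4}$. Lemma 3.2(b), applied to $k_\delta$ and to $k_\rho$, gives
$$\mathbb E\,\bar\mu^n_{\mathbf t}(k_\delta-k_\rho)\le\bar\mu_1^n(k_\delta)-\bar\mu^n_1(k_\rho)+CA^{-1/4}.$$
Since $k_\rho\ge k_{1/R_n}$, the claim follows from (4.7).

*Step 4. Atomicity.* Fix also $\chi>0$, and let $m_0=m_0(A,\chi)$ be given by Lemma 4.2. For $r>0$ let $\mathcal G_r$ be the set of functions
$$g(\eta)=k_\delta(\eta)\prod_{j=1}^{m_0}\Big(1-k\Big(\frac{|\eta-\eta_j|}{2r}\Big)\Big),\qquad\eta_1,\dots,\eta_{m_0}\in\mathbb S.$$
This set is compact in the uniform norm, and $|\check g|\le C_*w$ on it for a constant $C_*$. For a finite measure $\pi$ put
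$$\Gamma_r(\pi)=\min_{g\in\mathcal G_r}\pi(g).$$
By compactness, $\mu\mapsto\int_{\mathbb S}\Gamma_r(\mu_\theta)\,d\sigma$ is bounded and continuous on $\mathfrak M$.

For each tube, the function $h=h^{a_T}_\theta$ satisfies $|h|\le1$ and
$$|h|_1\le|a_T|_1\le|T|=(A/\rho)^{(d+1)/2}.$$
For large $n$, Lemma 4.2 supplies points $\eta_j$. The corresponding function $g_T\in\mathcal G_r$ satisfies $g_T\le k_\delta-k_\rho+1_{\mathcal D}$, so that
$$q^T_\theta(g_T)\le q_\theta^T(k_\delta-k_\rho)+\chi|a_T|_1.$$

For an interior window $W\subset T\times\mathbb R^d$ we use $\Gamma_r(q^W_\theta)\le q^W_\theta(g_T)$. For the other windows we use $\Gamma_r(q^W_\theta)\le|a_W|_1$. By (4.1),
$$\sum_T\Big|q^T_\theta(g_T)-\sum_{W\subset T\times\mathbb R^d}q^W_\theta(g_T)\Big|\le C_*N_n\beta_n(\mathcal Z_n).$$
Combining these estimates, we find
$$\sum_W\Gamma_r(q_\theta^W)\le\sum_Tq^T_\theta(k_\delta-k_\rho)+\chi N_n+C_*N_n\beta_n(\mathcal Z_n)+\sum_{W\text{ not interior}}|a_W|_1.$$
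Divide by $N_n$ and take expectations, recalling that $\theta$ is uniform and independent of the windows. Letting $n\to\infty$ and using (4.8) and (4.10), we obtain
$$\iint\Gamma_r(\mu_\theta)\,d\sigma\,d\mathbf P\le\gamma_1(k_\delta)-\gamma_1(\mathbb S)+CA^{-1/4}+\chi.\tag{4.11}$$

A finite measure without atoms gives uniformly small mass to small balls. Since $m_0$ does not depend on $r$, it follows that $\liminf_{r\to0}\Gamma_r(\pi)$ is at least the mass of the nonatomic part of $\pi|_{\mathbb S}$. Apply Fatou's lemma in (4.11) as $r\to0$. The right side can then be made arbitrarily small by the choice of $\delta$, $A$ and $\chi$. Hence, for $\mathbf P$-a.e. $\mu$, the measure $\mu_\theta|_{\mathbb S}$ is purely atomic for $\sigma$-a.e. $\theta$.

*Step 5. Conclusion.* By (4.9), Fatou's lemma and Proposition 3.3, every sequence $t_j\to1$ satisfies
$$\liminf_j\gamma_{t_j}(t_j\mathbb S)\ge\int\liminf_j\bar\mu_{t_j}(t_j\mathbb S)\,d\mathbf P\ge\int\bar\mu_1(\mathbb S)\,d\mathbf P=\gamma_1(\mathbb S).\qquad∎$$

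## 5. Proof of the Main Theorems 2.1 and 2.4

### 5.1. Crossing the spectral threshold

Both theorems rest on one lemma. In the applications, $G$ will be a heat operator, $P$ the projection onto the low frequencies, and $S$ the frame operator of the smoothed actuators.

Let $\mathfrak B$ be a unital $C^*$-algebra, let $\mathcal A\subset\mathfrak B$ be a $*$-subalgebra, and let $G\in\mathcal A$ satisfy $0\le G\le1$. For a radial $g\in C_c(\mathbb R^d)$ put $g[G]=F(G)$, where $F(e^{-\pi|\eta|^2})=g(\eta)$ and $F(0)=0$. Let $S\in\mathfrak B$ be positive. Let $P\in\mathfrak B$ be a projection that commutes with $G$ and satisfies
$$P(G-e^{-\pi})\ge0\ge(1-P)(G-e^{-\pi}).\tag{5.1}$$

Let $\mathcal F$ be the set of continuous radial probability densities supported in $\frac12\le|\xi|\le2$. Suppose that for every $f\in\mathcal F$ we are given a state $\varphi_f$ on $\mathfrak B$, and that the following hold for all $f\in\mathcal F$ and all radial $g\in C_c(\mathbb R^d)$.

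- **(H1)** $\varphi_f(g[G])=\int fg$.
- **(H2)** For every $a\in\mathcal A$ there are positive measures $(\gamma_t)_{t>0}$, independent of $f$ and $g$, of uniformly bounded mass, vaguely continuous in $t$ and satisfying (4.2), such that
$$\varphi_f(a^*g[G]a)=\int f(\xi)\,\gamma_{|\xi|}(g)\,d\xi.$$
- **(H3)** For every $a\in\mathcal A$,
$$\inf_{b\in\mathcal A}\,\sup_{f\in\mathcal F}\varphi_f\big((Sa-b)^*(Sa-b)\big)=0.$$

**Lemma 5.1.** *Under these assumptions there is no $c>0$ such that, for all $X\in\mathfrak B$ and $f\in\mathcal F$,*
$$\varphi_f\big(X^*(PSP-cP)X\big)\ge0\qquad\text{and}\qquad\varphi_f\big(X^*(SPS-cS^2)X\big)\ge0.\tag{5.2}$$

*Proof.* Suppose that (5.2) holds. For $j\ge4$ choose $f_j^\pm\in\mathcal F$ supported where $1/j\le\pm(|\xi|-1)\le2/j$. Let $\varphi^\pm$ be a weak-$*$ cluster point of $\varphi_{f_j^\pm}$. Let $\Pi_\pm$ be its GNS representation, with cyclic unit vector $v_\pm$. By (5.2), the inequalities $PSP\ge cP$ and $SPS\ge cS^2$ hold in both representations.

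*Step 1. A common subrepresentation.* By (H1) we have $\Pi_\pm(G)v_\pm=e^{-\pi}v_\pm$. By (H2), $\varphi^\pm(a^*g[G]a)=\gamma_1(g)$ for both signs. By polarisation, $\varphi^+$ and $\varphi^-$ agree on $b^*g[G]a$ for all $a,b\in\mathcal A$. Taking $b=G$ and $g=k_{1/2}$, we see that they agree on $\mathcal A$.

Let $\mathcal K_\pm$ be the closure of $\Pi_\pm(\mathcal A)v_\pm$. It contains $v_\pm$. The map $\Pi_+(a)v_+\mapsto\Pi_-(a)v_-$ extends to a unitary operator $\mathcal K_+\to\mathcal K_-$, which intertwines the actions of $\mathcal A$ and sends $v_+$ to $v_-$. By (H3), both spaces are invariant under $S$, and the unitary intertwines the actions of $S$ as well. We may therefore speak of one space $\mathcal K$, with operators $G$ and $S$ and a unit vector $v$.

*Step 2. The two actions of $P$.* In either representation, let $Z$ and $Z'$ be the spectral projections of $G$ for $\{e^{-\pi}\}$ and $(e^{-\pi},1]$. By (5.1),
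$$\Pi_\pm(P)=Z'+\Pi_\pm(P)Z.$$

Fix $a\in\mathcal A$ and $0<\delta\le\frac12$, and let $j\ge4/\delta$. Choose a continuous radial $g_j$ with $0\le g_j\le k_\delta$, equal to $k_\delta$ for $|\eta|\le1$ and to zero for $|\eta|\ge1+1/j$. Then $Pk_\delta[G]\le g_j[G]$. If $1/j\le t-1\le2/j$, then $k_\delta=1$ and $g_j=0$ on $t\mathbb S$. So (H2) gives
$$\varphi_{f_j^+}(a^*Pk_\delta[G]a)\le\sup_{1/j\le t-1\le2/j}\big(\gamma_t(k_\delta)-\gamma_t(t\mathbb S)\big).$$
Letting $j\to\infty$ and using (4.2), we obtain
$$|\Pi_+(P)Z\,\Pi_+(a)v_+|^2\le\varphi^+(a^*Pk_\delta[G]a)\le\gamma_1(k_\delta)-\gamma_1(\mathbb S).$$
The right side tends to zero with $\delta$. Thus $\Pi_+(P)=Z'$ on $\mathcal K_+$.

The same argument applies to $1-P$ and $f_j^-$, with $g_j$ equal to $k_\delta$ for $|\eta|\ge1$ and to zero for $|\eta|\le1-1/j$. It shows that $\Pi_-(P)=Z'+Z$ on $\mathcal K_-$.

*Step 3. The contradiction.* The projections $Z$ and $Z'$ leave $\mathcal K$ invariant. We now have, on $\mathcal K$,
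$$SZ'S\ge cS^2\qquad\text{and}\qquad(Z'+Z)S(Z'+Z)\ge c(Z'+Z).$$
By Douglas' lemma [5], the first inequality implies that the range of $S$ lies in the range of $SZ'$. So there is $v'\in Z'\mathcal K$ with $Sv'=Sv$. The vector $v-v'$ lies in $(Z'+Z)\mathcal K$ and is annihilated by $S$, so it vanishes by the second inequality. This is impossible, since $v$ is a unit vector in $Z\mathcal K$, which is orthogonal to $Z'\mathcal K$. ∎

### 5.2. Proof of Main Theorem 2.1

Suppose that the theorem fails for some $K$. Then for every $n$ there are a domain and a boundary condition for which (2.1) and (2.2) can be met with $m<(1+1/n)M$, for arbitrarily large $M$.

Given such an $M$, dilate the domain by the factor $\sqrt{\alpha_M}/(2\pi)$, so that the $M$-th eigenvalue becomes $4\pi^2$. The associated unitary map preserves (2.1) and (2.2). Call the dilated domain $\Omega_n$, and put
$$N_n=|\Omega_n|,\qquad G_n=\exp\big(\Delta_{\Omega_n}/(4\pi)\big).$$
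Operators on $L^2(\Omega_n)$ are extended by zero to $L^2(\mathbb R^d)$. Let $G_\infty$ be convolution with $e^{-\pi|x|^2}$, whose symbol is $e^{-\pi|\xi|^2}$. By Lemma A.2 we can take $M=M_n$ so large that
$$\|G_n-G_\infty1_{\Omega_n}\|_{\rm HS}^2\le N_n/n.\tag{5.3}$$
Since $\|G_\infty1_X\|_{\rm HS}^2\le|X|$, it follows that $e^{-2\pi}M_n\le\|G_n\|_{\rm HS}^2\le4N_n$.

Let $\mathfrak B$ be the algebra of bounded sequences of operators on the spaces $L^2(\Omega_n)$. Let $\mathcal A$ consist of the scalar multiples of sequences of operators with admissible kernels. It is a $*$-algebra, and it contains $G=(G_n)$. Let $P_n$ be the orthogonal projection onto $E_{M_n}$, so that (5.1) holds. Define
$$S_n=\sum_j(\,\cdot\,,G_n\Phi_j)\,G_n\Phi_j.$$
By (2.1), $S_n=G_nS_n^0G_n$ with $\|S_n^0\|\le K$. Finally, fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and set
$$\varphi_f(X)=\lim_{\mathcal U}N_n^{-1}\operatorname{tr}\big(X_nf[G_n]\big).$$

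*Verification of (H1) and (H2).* For every real radial $g\in C_c(\mathbb R^d)$ we have
$$\|g[G_n]-g(D)1_{\Omega_n}\|_{\rm HS}=\|g[G_n]-1_{\Omega_n}g(D)\|_{\rm HS}=o(N_n^{1/2}).\tag{5.4}$$
Indeed, the corresponding estimate for each power of $G_n$ follows by induction from (5.3) and the identity
$$G_n^{j+1}-G_\infty^{j+1}1_{\Omega_n}=(G_n-G_\infty1_{\Omega_n})G_n^j+G_\infty(G_n^j-G_\infty^j1_{\Omega_n}).$$
In general, write $g[G_n]=F_1(G_n)G_n$ with $F_1\in C([0,1])$, and approximate $F_1$ uniformly by polynomials.

Applying (5.4) to $\sqrt f$ shows that $\varphi_f$ is a state. Applying it to $\sqrt{fg}$, for $g\ge0$, gives (H1). If $a=(a_n)$ has admissible kernels, then $|a_n|_1\le N_n$. For $g\ge0$, in the notation of Theorem 4.1, (5.4) gives
$$\varphi_f(a^*g[G]a)=\lim_{\mathcal U}N_n^{-1}\big\|\sqrt g(D)\,a_n\sqrt f(D)\big\|_{\rm HS}^2=\lim_{\mathcal U}\int f(\xi)\,\bar\mu^n_{|\xi|}(g)\,d\xi.$$
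Let $\gamma_t$ be the vague limit of $\bar\mu^n_t$ along $\mathcal U$. By equicontinuity, the convergence is locally uniform in $t$. By separability, the same limit is attained along a subsequence. So Theorem 4.1 yields (H2).

*Verification of (H3).* The kernel $s_n$ of $S_n$ satisfies
$$|s_n(x,y)|\le\sum_j(G_n|\Phi_j|)(x)\,(G_n|\Phi_j|)(y).$$
By (2.1), the right side is the kernel of an operator of norm at most $K$. Hence $\varrho_n(y)=\int|s_n(x,y)|\,dx$ satisfies $|\varrho_n|_2^2\le K^2N_n$.

For $\ell\ge1$ let $Y_n=\{\varrho_n>\ell\}$, so that $|Y_n|\le K^2N_n/\ell^2$. Put $S_n^\ell=1_{Y_n^c}S_n1_{Y_n^c}$. Since $|s_n|$ is symmetric, $S^\ell\in\mathcal A$. By (5.3),
$$\|S_n-S_n^\ell\|_{\rm HS}\le2K\|1_{Y_n}G_n\|_{\rm HS}\le2K\big(K/\ell+o(1)\big)N_n^{1/2}.$$
Let $a\in\mathcal A$, and let $b_n$ be the kernel of $B_n=(S_n-S_n^\ell)a_n$. With constants depending on $a$ and $K$,
$$|b_n|_2^2\le C\big(\ell^{-2}+o(1)\big)N_n,\qquad\int|b_n(x,y)|\,dx\le C\varrho_n(y).$$

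By (3.1), $|\check f(s)|\le\min\{1,C|s|^{-1/2}\}$ uniformly in $f\in\mathcal F$. We split the next integral at $|x-x'|=\ell^{1/d}$, and use Young's inequality on the near part:
$$\big\|B_n\sqrt f(D)\big\|_{\rm HS}^2=\iiint\check f(x-x')\,b_n(x,y)\,\overline{b_n(x',y)}\,dx\,dx'\,dy\le C\ell\,|b_n|_2^2+C\ell^{-1/(2d)}|\varrho_n|_2^2.$$
In view of (5.4), $\sup_f\varphi_f(B^*B)\le C\ell^{-1/(2d)}$. Since $S^\ell a\in\mathcal A$, this proves (H3).

*Verification of (5.2).* If $e\in E_{M_n}$, then $G_ne\in E_{M_n}$, and (2.2) gives
$$(S_ne,e)\ge|G_ne|_2^2\ge e^{-2\pi}|e|_2^2.$$
Thus $P_nS_nP_n\ge e^{-2\pi}P_n$. It also follows that $V_n=S_nE_{M_n}$ has dimension $M_n$, and that $|P_nv|_2\ge c_0|v|_2$ for $v\in V_n$, where $c_0=e^{-2\pi}/K$.

Let $\tilde S_n$ be $S_n$ followed by the orthogonal projection onto $V_n$. Then
$$\tilde S_n^*P_n\tilde S_n\ge c_0^2\,\tilde S_n^*\tilde S_n.$$
The range of $S_n$ contains $V_n$ and has dimension less than $(1+1/n)M_n$. So $S_n-\tilde S_n$ has rank at most $M_n/n=o(N_n)$. Every $\varphi_f$ vanishes on bounded sequences of rank $o(N_n)$. Hence (5.2) holds with $c=c_0^2$, which contradicts Lemma 5.1. ∎

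### 5.3. Proof of Main Theorem 2.4

The hypotheses are preserved by dilating and modulating the measures, so we may take $\mathbb B$ to be the unit ball. Suppose that the $\hat{\mathfrak m}_j$ form a Riesz basis of $L^2(\mathbb B)$.

Let $\mathfrak B$ be the algebra of bounded operators on $L^2(\mathbb R^d)$, and let $\mathcal A$ consist of the multiples of operators with admissible kernels. Put
$$G=G_\infty,\qquad P=1_{\mathbb B}(D),\qquad\psi_j=e^{-\pi|\cdot|^2}*\mathfrak m_j,\qquad S=\sum_j(\,\cdot\,,\psi_j)\psi_j.$$
By hypothesis, $\sup_j|\psi_j|_1<\infty$ and $\sum_j|\psi_j|$ is bounded. So $S\in\mathcal A$, and (H3) is immediate.

The functions $P\psi_j$ form a Riesz basis of the range of $P$. Hence $PSP\ge cP$, and
$$|PSv|_2^2\ge c\sum_j|(v,\psi_j)|^2=c\,(Sv,v)\ge c\,\|S\|^{-1}|Sv|_2^2.$$
Thus (5.2) holds for all states, with a suitable constant.

Let $\Omega_n$ be the ball of radius $n$, let $N_n=|\Omega_n|$, and define states by
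$$\varphi_f(X)=\lim_{\mathcal U}N_n^{-1}\operatorname{tr}\big(X\,1_{\Omega_n}f(D)1_{\Omega_n}\big).$$
Since $\check f$ and $\check g$ belong to $L^2$, dominated convergence gives
$$N_n^{-1}\iint_{\Omega_n^2}\check g(x-y)\,\check f(y-x)\,dx\,dy\to\int fg,$$
which is (H1). For an admissible kernel $a$, put $a_n(x,y)=1_{\Omega_n}(x)a(x,y)$. Then $|a_n|_1\le N_n$ and, for $g\ge0$,
$$\varphi_f(a^*g[G]a)=\lim_{\mathcal U}N_n^{-1}\big\|\sqrt g(D)\,a_n\sqrt f(D)\big\|_{\rm HS}^2.$$
So (H2) follows from Theorem 4.1, as in Sect. 5.2. Again we contradict Lemma 5.1. ∎

## 6. The case of spare actuators

Here we prove Main Theorem 2.3, by thinning out a fine grid of cubes. We use the following subset selection theorem of Avron and Boutsidis [1], which builds on the method of Batson, Spielman and Srivastava [2]. If an $M\times m_1$ matrix $X$ has rank $M$ and $M<m\le m_1$, then $m$ of its columns form a matrix $X'$ with
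$$s_M(X')\ge\frac{1-\sqrt{M/m}}{1+\sqrt{m_1/m}}\,s_M(X),\tag{6.1}$$
where $s_M$ denotes the $M$-th singular value.

*Proof of Main Theorem 2.3.* Consider the cubes of a grid of side $h$ that are contained in $\Omega$, and let $m_1\le|\Omega|h^{-d}$ be their number. In each of them take the concentric cube $\omega_j$ of volume $rh^d$, and put $\Phi_j=|\omega_j|^{-1/2}1_{\omega_j}$.

For small $h$, the uniform cone property shows that $\Omega$ is covered by the concentric balls $B_j$ of radius $C_\Omega h$. These balls have bounded overlap. By the Poincaré inequality and scaling,
$$\int_{B_j}|f|^2\le C\Big(|(f,\Phi_j)|^2+h^2\int_{B_j}|\nabla f|^2\Big),$$
with $C=C(\Omega,r)$. Apply this to an $H^1(\mathbb R^d)$ extension of $e\in E_M$, and sum over $j$. We obtain
$$|e|_2^2\le C\sum_j|(e,\Phi_j)|^2+Ch^2(1+\alpha_M)|e|_2^2.$$
Choose $h=c(1+\alpha_M)^{-1/2}$ with $c$ small. Then the matrix $X=[(e_i,\Phi_j)]$ satisfies $s_M(X)\ge c$. By Weyl's law, $m_1\le CM$.

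Let $M\ge2/\varepsilon$ and $m=\lfloor(1+\varepsilon)M\rfloor$, so that $m\ge(1+\varepsilon/2)M$. If $m_1\le m$ we keep all the cubes. Otherwise we keep those selected by (6.1). In both cases the orthogonal projection $Q$ onto the span of the retained actuators satisfies $|Qe|_2\ge c\varepsilon|e|_2$ on $E_M$.

Put $V=QE_M$, and let $P_{E_M}$ be the orthogonal projection onto $E_M$. The operator
$$Q\,\big(P_{E_M}Q|_{E_M}\big)^{-1}P_{E_M}$$
is idempotent, with range $V$ and kernel $E_M^\perp$. The square of its norm is $\|(P_{E_M}Q|_{E_M})^{-1}\|\le(c\varepsilon)^{-2}$. ∎

## 7. Additional remarks on the oblique projection based feedback

**Remark 7.1.** Theorem 4.1 is false for $d=1$, in agreement with [13]. Take $a_n(x,y)=1_{(0,n)}(x)\,e^{-\pi(x-y)^2}e^{-4\pi iy}$ and $N_n=n$. Then $\gamma_t=\frac12e^{-2\pi t^2}(\delta_{t-2}+\delta_{-t-2})$, so $\gamma_t(t\mathbb S)$ is positive only at $t=1$. The frequency $1+\delta$ is sent to $-1+\delta$, and so it crosses the threshold.

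**Remark 7.2.** Our results concern the uniform bound (1.3), and they do not say that the feedback (1.2) fails to stabilise. The sufficient condition in [9] is met for large $M$ whenever $\|P_{U_M}^{E_M^\perp}\|^2=o(\alpha_{M+1})$. We do not decide whether this weaker bound can be reached with exactly $M$ disjoint actuators. Our proof uses compactness, and it gives neither a rate of divergence nor a value of $\varepsilon(d,K)$.

**Remark 7.3.** It matters that $E_M$ is spanned by the first $M$ eigenfunctions. In rectangles, tensor products of one-dimensional eigenfunctions give bounded projections with no spare actuators [12, Sect. 2.2]. The Main Result shows that, even in a rectangle, disjoint actuators cannot achieve this with the first $M$ eigenfunctions. We make no claim about overlapping actuators that violate (2.1) and (2.3).

## Appendix

### A.1. Pexider's equation on a set of positive measure

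The following is a variant of the classical theorem on measurable additive functions.

**Lemma A.1.** *Let $F_0,F_1,F_2:\mathbb R^d\to\mathbb R^d$ be Borel maps such that $F_1(\xi)+F_2(\xi')=F_0(\xi+\xi')$ on a set $Y\subset\mathbb R^{2d}$ of positive measure. Then there is an affine map $\Lambda$ such that $F_1(\xi)=\Lambda(\xi)$ for all $(\xi,\xi')$ in a subset of $Y$ of positive measure.*

*Proof.* By the Lebesgue density theorem there are cubes $Q,Q'$ of the same side $\ell$ such that
$$|(3Q\times3Q')\setminus Y|<|Q||Q'|/100.$$
Let $|h|\le\ell$. For at least $98\%$ of the pairs $(\xi,\xi')\in Q\times Q'$, both $(\xi+h,\xi')$ and $(\xi,\xi'+h)$ lie in $Y$. For these pairs,
$$F_1(\xi+h)-F_1(\xi)=F_2(\xi'+h)-F_2(\xi').$$
Fixing a suitable $\xi'$, we find a vector $\Lambda_0(h)$ such that
$$F_1(\xi+h)-F_1(\xi)=\Lambda_0(h)\quad\text{for at least }98\%\text{ of the points }\xi\in Q.\tag{A.1}$$
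This vector is unique. It is measurable in $h$, since its components are medians of the left side.

For small $h$ and $h'$, there is a point $\xi$ for which the identity in (A.1) holds at $(\xi,h)$, at $(\xi+h,h')$ and at $(\xi,h+h')$. Hence $\Lambda_0(h+h')=\Lambda_0(h)+\Lambda_0(h')$. A measurable, locally additive map is linear on a small ball $B_0$ about the origin.

For at least $97\%$ of the triples $(\xi,h,\xi')\in Q\times B_0\times Q'$, the identity in (A.1) holds and $(\xi+h,\xi')\in Y$. Fix a point $\xi_0$ for which the set of such $(h,\xi')$ has positive measure. The affine map given by $\Lambda(\xi_0+h)=F_1(\xi_0)+\Lambda_0(h)$, $h\in B_0$, has the required property. ∎

### A.2. The heat operator in a large domain

**Lemma A.2.** *Let $\Omega$ and the boundary condition be as in Sect. 2, and let $G_\lambda=\exp(\Delta_{\lambda\Omega}/(4\pi))$. Then*
$$\|G_\lambda-G_\infty1_{\lambda\Omega}\|_{\rm HS}^2=o(\lambda^d)\quad\text{as }\lambda\to\infty.$$

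*Proof.* Let $p_D$, $p_N$ and $p_\infty$ be the Dirichlet, Neumann and free heat kernels at time $1/(4\pi)$, the first two in $\lambda\Omega$. We use standard bounds, for which see [4, 11].

In any open set, $0\le p_D\le p_\infty\le1$. Therefore
$$\int_{\lambda\Omega}\int_{\mathbb R^d}(p_\infty-p_D)^2\,dy\,dx\le\int_{\lambda\Omega}\Big(1-\int p_D\,dy\Big)dx=\lambda^d\int_\Omega\big(1-e^{\Delta_D/(4\pi\lambda^2)}1\big)\,dx,$$
where $\Delta_D$ is the Dirichlet Laplacian in $\Omega$. The last integral tends to zero, by strong continuity of the semigroup.

In a bounded Lipschitz domain we have $p_D\le p_N\le C_\Omega$ for $\lambda\ge1$, and $\int p_N\,dy=1$. Hence
$$\iint(p_N-p_D)^2\le C_\Omega\int_{\lambda\Omega}\Big(1-\int p_D\,dy\Big)dx=o(\lambda^d).$$
The Neumann case thus follows from the Dirichlet case. ∎
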